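\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Alg}{\mathbb A}
\newcommand{\Sup}{\mathfrak S}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}
\begin{document}

\title{Modulus of continuity of the density of states of sparse Erd\H{o}s-R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for every average degree $\mu>1$ the continuous part of the limiting density of states of the Erd\H{o}s-R\'enyi graph is H\"older continuous on no interval. In any interval, the heaviest window of small width $\epsilon$ has weight at least $\exp(-C\sqrt{\log(1/\epsilon)})$. We prove the matching upper bound $\exp(-\kappa\sqrt{\log(1/\epsilon)})$ on compact intervals which avoid a finite set of critical energies. This set is empty for all but countably many $\mu$, and for all $\mu>\sqrt e$ other than $e$. We also show that for $\mu>e$ the weight of $(0,\epsilon]$ is $O(\epsilon)$, which excludes a logarithmic divergence at the center of the band.
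\end{abstract}
\maketitle

\section{Introduction}

The density of states is the first quantity one computes for an ensemble of random matrices, and for the classical ensembles it is an elementary function \cite{wigner}. Sparse matrices, which model disordered systems with short-range hopping, are much less tractable. The basic example is the adjacency matrix of the Erd\H{o}s-R\'enyi graph with fixed average degree $\mu$.

Rodgers and Bray \cite{rb} reduced this problem to a nonlinear integral equation, and several approximate solutions followed \cite{bm,sc}. Slanina \cite{slanina} derived the same equation by the cavity method and put it in variational form. Comparing his approximations with numerical diagonalization, he described the spectrum as a set of delta-peaks on a continuous background, with smooth tails and, at $\mu=3$, a possibly logarithmic divergence at the origin. He also remarked that no theory treats the peaks and the background together. For large random trees, Golinelli \cite{golinelli} had argued that the peaks make the background very irregular.

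The two components have been studied rigorously, for the most part separately. The limiting density of states is the averaged spectral measure of a Galton-Watson tree \cite{bl,bls}. Its peaks are produced by finite clusters \cite{chayes,bg,atoms} and lie exactly at the totally real algebraic integers \cite{salez,atoms}. A continuous part exists if and only if $\mu>1$ \cite{bsv}. It has an absolutely continuous component, as shown for large $\mu$ in \cite{ab} and recently for all $\mu>1$, with almost everywhere positive density, in \cite{bcs}. Extended states at the origin are absent for $\mu<e$ and present for $\mu>e$ \cite{cs}. The density near the peaks has been analyzed in a related model with independent decorations \cite{kp}.

These results do not say how much weight a narrow window can carry. The disorder is discrete, so averaging over the potential is not available. The general upper bounds we know for such models are logarithmic \cite{craig,veselic,bordenave}. In the opposite direction, Halperin's argument \cite{st} limits the H\"older exponent of the one-dimensional Bernoulli model, whose integrated density of states is nevertheless H\"older continuous \cite{ckm}.

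In this paper, we show that for $\mu>1$ the modulus of continuity of the background is $\exp(-\Theta(\sqrt{\log(1/\epsilon)}))$. The lower bound holds in every interval, and the upper bound in every compact interval that avoids finitely many critical energies. The roughness is caused by the peaks. A tree with $O(n)$ vertices can have an eigenvalue within $e^{-n}$ of a fixed peak. At that energy, each copy of the small cluster responsible for the peak is a mirror of transparency $e^{-n}$, and $n$ mirrors in a row confine the state. This gives a resonance of probability $e^{-O(n)}$ and width $e^{-n^2}$. The construction is similar in spirit to known examples of integer polynomials and matrices with very close roots \cite{mignotte,alps}. Most of the paper is spent on proving that nothing narrower occurs with comparable probability. There we use the cluster decomposition of Salez \cite{atoms}, fractional moments of the resolvent \cite{am}, and an inequality of Kesten \cite{kesten}.

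\section{Cavity method}

Let $T$ be the Galton-Watson tree with root $o$ and Poisson offspring of mean $\mu$. Its adjacency operator $L$ is almost surely essentially self-adjoint. Let $\sigma_v$ be the spectral measure of $L$ at the vertex $v$. The eigenvalue distribution of the Erd\H{o}s-R\'enyi graph with $N$ vertices and edge probability $\mu/N$ converges to
\[
\D=\Ex\,\sigma_o ,
\]
see \cite{bl,bls}. The tree is unimodular, which means that the mass transport principle holds \cite{al}.

Let $\Alg$ be the set of eigenvalues of finite trees. It is countable and dense, and it is the set of atoms of $\D$ \cite{salez,atoms}. The continuous part $\D_c$ is therefore the restriction of $\D$ to $\mathbb R\setminus\Alg$. We write $|t|$ for the number of vertices of a tree $t$, and $m(\lambda)$ for the smallest size of a tree with eigenvalue $\lambda\in\Alg$.

Let $T_v$ be the subtree formed by $v$ and its descendants. We call $v$ \emph{resonant} at $\lambda$ if the spectral measure of $T_v$ at $v$ has an atom at $\lambda$, and \emph{blocked} if it has a resonant child. The \emph{intensity} of a class of rooted trees is $\mu$ times its probability. The intensities of resonant and of unblocked vertices are
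\[
a=\mu\,\Pb(o\text{ resonant}),\qquad b=\mu e^{-a}.
\]
We call the energy $\lambda\in\Alg$ \emph{critical} if $b=1$.

\begin{theorem}\label{main}
Let $\mu>1$, let $J$ be a compact interval of positive length, and let $W_J(\epsilon)$ be the supremum of $\D_c(I)$ over intervals $I\subset J$ of length at most $\epsilon$. There are $\kappa,C,\epsilon_0>0$, depending on $\mu$ and $J$, such that the following holds for $0<\epsilon<\epsilon_0$.

(a) $W_J(\epsilon)\ge\exp(-C\sqrt{\log(1/\epsilon)})$.

(b) Suppose that $J$ contains no critical energy. Then every interval $I\subset J$ of length at most $\epsilon$ contains a point whose removal leaves $\D$-weight at most $\exp(-\kappa\sqrt{\log(1/\epsilon)})$. In particular,
\[
W_J(\epsilon)\le\exp(-\kappa\sqrt{\log(1/\epsilon)}).
\]
Moreover, for all $\lambda\in\Alg\cap J$,
\begin{equation}\label{holder}
\D([\lambda-\epsilon,\lambda+\epsilon]\setminus\{\lambda\})\le C\epsilon^{\kappa/m(\lambda)} .
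\end{equation}

(c) There are only finitely many critical energies. There are none if $\mu$ lies outside a countable subset of $(1,\sqrt e\,]\cup\{e\}$.
\end{theorem}

By (a), there is no interval on which the distribution function of $\D_c$ is H\"older continuous, or on which $\D_c$ has a density in $L^p$ with $p>1$. The origin is much more regular than these worst cases.

\begin{theorem}\label{center}
If $\mu>e$, then $\D([-\epsilon,\epsilon]\setminus\{0\})\le C\epsilon$ for all $\epsilon>0$, with $C$ depending on $\mu$.
\end{theorem}

We now collect the identities that we need. Let $z=E-i\eta$ with $\eta>0$, and let $G_v=(z-L)^{-1}_{vv}$. Let $g_{v\to u}$ be the same quantity after deletion of the edge $uv$. We write $g_v=g_{v\to u}$ if $u$ is the parent of $v$, and $g_o=G_o$. All these numbers have positive imaginary part and modulus at most $1/\eta$. The cavity equations are
\begin{equation}\label{cavity}
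\frac1{G_u}=z-\sum_{w\sim u}g_{w\to u},\qquad
\frac1{g_{u\to v}}=z-\sum_{w\sim u,\,w\ne v}g_{w\to u}.
\end{equation}
They show that $\xi_{uv}=G_ug_{v\to u}$ is symmetric in $u$ and $v$, and that
\begin{equation}\label{xi}
G_v=g_{v\to u}(1+\xi_{uv}),\qquad g_{u\to v}\,g_{v\to u}=\frac{\xi_{uv}}{1+\xi_{uv}} .
\end{equation}
Define
\[
p_{uv}=\frac{\im g_{v\to u}}{\eta+\sum_{w\sim u}\im g_{w\to u}},\qquad
q_u=1-\sum_{v\sim u}p_{uv}\ \ge\ \eta|G_u| .
\]
The imaginary part of (\ref{cavity}) gives $p_{uv}/(1-p_{uv})=|g_{u\to v}|^2\im g_{v\to u}/\im g_{u\to v}$. Multiplying this by the same relation for $p_{vu}$, we obtain
\begin{equation}\label{flux}
1-p_{uv}-p_{vu}=(1-p_{uv})(1-p_{vu})\Big(1-\Big|\frac{\xi_{uv}}{1+\xi_{uv}}\Big|^2\Big)\le\frac2{|1+\xi_{uv}|}.
\end{equation}

Arithmetic enters only through an inequality of Liouville type. If $\theta\ne\theta'$ are eigenvalues of finite trees $t$ and $t'$, then
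\begin{equation}\label{liouville}
|\theta-\theta'|\ge e^{-2|t||t'|}.
\end{equation}
Indeed, the differences $\theta_i-\theta'_j$ are the eigenvalues of the integer matrix $L_t\otimes1-1\otimes L_{t'}$, so the product of the nonzero ones has modulus at least $1$. Each has modulus at most $(1+|\theta_i|)(1+|\theta'_j|)$. Finally, $\prod_i(1+|\theta_i|)\le(1+\sqrt2)^{|t|}\le e^{|t|}$, because $\sum_i\theta_i^2\le2|t|$.

\section{Delta-peaks and clusters}

Fix $\lambda\in\Alg$. For the spectral measure of $T_v$ at $v$, let $\alpha_v$ be the weight of $\lambda$ and $\beta_v$ the integral of $(\lambda-E)^{-2}$. If $\beta_v<\infty$, let $\gamma_v$ be the integral of $(\lambda-E)^{-1}$. At $z=\lambda-i\eta$ we have
\begin{equation}\label{trivial}
\alpha_v/\eta\le\im g_v\le\eta\beta_v,\qquad |g_v|\le\sqrt{\beta_v}.
\end{equation}
As $\eta\to0$, the cavity equations give the following rules \cite[Table 2]{atoms}, with sums over the children $w$ of $v$.
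\begin{itemize}
\item If $v$ is blocked, then $\alpha_v=\gamma_v=0$ and $\beta_v=1/\sum\alpha_w$.
\item If $\sum\beta_w<\infty$ and $\sum\gamma_w=\lambda$, then $1/\alpha_v=1+\sum\beta_w$.
\item If $\sum\beta_w<\infty$ and $\sum\gamma_w\ne\lambda$, then $\gamma_v=1/(\lambda-\sum\gamma_w)$ and $\beta_v=\gamma_v^2(1+\sum\beta_w)$.
\item Otherwise $\alpha_v=0$ and $\beta_v=\infty$.
\end{itemize}

The \emph{cluster} $\mathcal C_v$ of an unblocked vertex $v$ is its connected component among the unblocked vertices of $T_v$. We call $v$ \emph{open} if it is unblocked and $\mathcal C_v$ is infinite.

Let $\Sup=\{v:\sigma_v(\{\lambda\})>0\}$, and let $\partial\Sup$ be its outer boundary. We use the following results of Salez \cite[Theorem 2, Lemmas 8 and 9]{atoms}. Almost surely all components of $\Sup$ are finite. If $o\in\Sup$, its component is $\mathcal C_o$, so resonant vertices are not open. The root lies in $\partial\Sup$ if and only if it has at least two resonant children, and these are then its neighbors in $\Sup$. Finally,
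\begin{equation}\label{salez}
\D(\{\lambda\})=\Pb(o\in\Sup)-\tfrac12\Ex[\deg_\Sup(o);\,o\in\Sup]-\Pb(o\in\partial\Sup).
\end{equation}

On a finite rooted tree, run the recursion $\gamma_v=1/(\lambda-\sum\gamma_w)$ from the leaves. We call the tree \emph{regular} if no denominator vanishes, and \emph{prime} if only the one at the root does. For a regular tree, $\det(\lambda-L_t)=\prod_v\gamma_v^{-1}\ne0$. A tree is prime exactly when it has a nowhere vanishing eigenvector $f$ at $\lambda$; the correspondence is $f(w)=\gamma_wf(\text{parent of }w)$. Thus prime trees exist and have at least $m(\lambda)$ vertices.

Let $A(x)$ and $S(x)$ be the sums of $x^{|t|}/|\mathrm{Aut}\,t|$ over prime and over regular rooted trees, and let $Z=A+S$. Splitting a tree at the root gives
\begin{equation}\label{gf}
Z=xe^{S},\qquad\text{so that}\qquad Ze^{-Z}=xe^{-A}.
\end{equation}
By the rules above, every finite cluster is regular or prime, and it is prime exactly when its root is resonant. The root is unblocked with cluster $t$ if and only if the clusters of its unblocked children are the branches of $t$. These children form a Poisson process of total intensity $b$. By induction, a regular or prime cluster $t$ has intensity $x^{|t|}/|\mathrm{Aut}\,t|$, where $x=\mu e^{-b}$. Hence
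\begin{equation}\label{fixed}
a=A(x),\qquad b=\mu e^{-a},\qquad x=\mu e^{-b},\qquad Z(x)\le b .
\end{equation}

For $b>0$, let $b^*\in(0,1]$ solve $b^*e^{-b^*}=be^{-b}$. If $b>1$ and $y=b-b^*$, then
\begin{equation}\label{dual}
b=\frac y{1-e^{-y}},\qquad b^*=\frac y{e^y-1},\qquad bb^*=\frac{(y/2)^2}{\sinh^2(y/2)} .
\end{equation}
So $bb^*<1$ whenever $b\ne1$. Also, $\log b+b^*$ is strictly increasing, since its derivative for $b>1$ is $(1-bb^*)/(b(1-b^*))$.

\begin{lemma}\label{unique}
Let $\mu>0$ and $\lambda\in\Alg$. Then $Z(x)=b^*$ and $xA'(x)\le b^*$. If $b\ne1$, the radius of convergence of $Z$ exceeds $x$. If $\lambda\ne0$, the system (\ref{fixed}) has only one solution.
\end{lemma}

\begin{proof}
Let $\lambda\ne0$, and let $x_*$ be the radius of convergence. We first show that $Z(x)<1$ for every $0<x<x_*$. Let $B_1,B_2,\dots$ be independent, each being the sum of the root values $\gamma$ over a Poisson process of regular trees with intensities $x^{|t|}/|\mathrm{Aut}\,t|$. Consider the chain $\Gamma_0=0$, $\Gamma_n=1/(\lambda-B_n-\Gamma_{n-1})$ on $\mathbb R\cup\{\infty\}$, and let $\tau$ be its hitting time of $\infty$. Decomposing a tree along the path from a marked vertex to the root gives
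\[
xZ'(x)=\sum_{n\ge1}Z(x)^n\,\Pb(\tau\ge n).
\]
So it is enough to prove $\Pb(\tau=\infty)>0$.

On $\ell^2(\mathbb R\cup\{\infty\})$, with counting measure, the transition operator is $\mathsf M\mathsf J$. Here $\mathsf M\phi(\gamma)=\Ex\phi(\gamma+B_1)$, and $\mathsf J\phi(\gamma)=\phi(1/(\lambda-\gamma))$ is unitary. The single vertex is regular, so $B_1$ takes each value $k/\lambda$, $k=0,1,\dots$, with positive probability. Suppose that $\|\mathsf M\mathsf J\mathsf M\phi_j\|\to1$ for unit vectors $\phi_j$. By uniform convexity, both $\mathsf M\phi_j$ and $\mathsf J\mathsf M\phi_j$ are asymptotically invariant under translation by $1/\lambda$. Both therefore concentrate near $\infty$. This is impossible, because $\mathsf J$ carries functions concentrated near $\infty$ to functions concentrated near $\lambda$.

Hence $\|(\mathsf M\mathsf J)^2\|<1$, and the probability of ever hitting $\infty$ is square summable in the starting point. As $\Gamma_1$ takes infinitely many values, $\Pb(\tau=\infty)>0$. Thus $Z\le1$ on $[0,x_*]$.

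By (\ref{gf}), any solution of (\ref{fixed}) has $Ze^{-Z}=be^{-b}$, and so $Z(x)=b^*$. For every $b$ with $b^*\le Z(x_*)$, define $x_b$ by $Z(x_b)=b^*$ and put
\[
\ell(b)=\log b+A(x_b)=\log b+b^*-S(x_b).
\]
A solution satisfies $\ell(b)=\log\mu$. If $b_1<b_2$, then $\ell(b_1)<\ell(b_2)$: use the first expression when $x_{b_1}\le x_{b_2}$, and the second otherwise. This proves uniqueness.

If $Z(x_*)<1$, the domain of $\ell$ would have a gap around $1$, and $\ell$ would miss an interval of values. But the random tree supplies a solution for every $\mu$. So $Z(x_*)=1$, and $b\ne1$ implies $x<x_*$. Differentiating (\ref{gf}) gives $1-xA'=(xZ'/Z)(1-Z)\ge1-Z$, which is the bound on $xA'$. It extends to $x_*$ by monotone convergence.

Let now $\lambda=0$, so that $A=Z=x$. A solution of (\ref{fixed}) has $a\le b$ and $ae^{-a}=be^{-b}$. There is exactly one with $a=b^*$, because $\log b+b^*$ increases. The only other possibility is $a=b>1$, which occurs for $\mu>e$. Put
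\begin{equation}\label{psi}
\Psi(a)=\exp(-\mu e^{-a})+(1+a)e^{-a}-1 .
\end{equation}
Formula (\ref{salez}) says that $\D(\{0\})=\Psi(a)$. By \cite{bls}, $\D(\{0\})$ is the value of $\Psi$ at the smallest root of $a=\mu\exp(-\mu e^{-a})$, that is, at the solution $a=b^*$. The derivative $\Psi'(a)=e^{-a}(\mu\exp(-\mu e^{-a})-a)$ is negative between the two solutions. So $\Psi<\D(\{0\})$ at the solution $a=b>1$, and the tree selects $a=b^*$.
\end{proof}

From now on $\mu>1$. By the lemma, open vertices have intensity $y=b-b^*$.

\begin{lemma}\label{uniform}
There are $m_0$, $b_0>1$ and $x_0<1/e$ such that $m(\lambda)\ge m_0$ implies $b\ge b_0$ and $x\le x_0$. The sum of $a=a(\lambda)$ over all $\lambda$ with $m(\lambda)\ge m$ tends to $0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Choose $a_0>0$ so small that $b_0=\mu e^{-a_0}>1$ and $x_0=\mu e^{-b_0}<1/e$. By Cayley's formula, $A(x_0)\le\sum_{k\ge m(\lambda)}k^{k-1}x_0^k/k!\le a_0$ for large $m(\lambda)$. Then $a\mapsto A(\mu\exp(-\mu e^{-a}))$ has a fixed point in $[0,a_0]$. There $Z(x)$ is finite, hence equal to $b^*$, so this is the solution of (\ref{fixed}). A tree of size $k$ has at most $k$ eigenvalues, so for $m\ge m_0$ the sum is at most $\sum_{k\ge m}k^kx_0^k/k!$.
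\end{proof}

Part (c) of Theorem \ref{main} follows. A critical energy has $m(\lambda)<m_0$, which leaves finitely many. For a given $\lambda$, the condition $b=1$ determines $x$ and then $\mu$. For $\lambda=0$ it gives $\mu=e$. For $\lambda\ne0$ prime trees have at least two vertices, so it gives $\log\mu=A(x)\le xA'(x)/2\le1/2$.

\section{Narrow resonances}

In this section we prove part (a). Choose $\lambda\in\Alg\setminus\{0,\pm1\}$ in the interior of $J$, and a prime tree $t_0$. The root Green function of a finite tree is rational in $z$. We call its value at $\lambda$, a point of $\mathbb R\cup\{\infty\}$, the value of the tree. The value of $t_0$ is $\infty$, and the values of its branches add up to $\lambda$.

Put a new root on top of a tree with value $\gamma$, and attach to it also the branches of $t_0$. The new value is $-1/\gamma$. If we attach in addition a leaf, or a second copy of the branches, the value is $-1/(c+\gamma)$ with $c=1/\lambda$ or $c=\lambda$. Take $c\in\{\lambda,1/\lambda\}$ with $|c|>1$, and apply in turn
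\[
\gamma\mapsto-\frac1\gamma,\qquad\gamma\mapsto-\frac1{c+\gamma},\qquad\gamma\mapsto-\frac1{c^{-1}+\gamma}.
\]
The composition is $\gamma\mapsto c^2\gamma-c$. We start from the empty tree, $\gamma=0$, and repeat this $n$ times. The result is a tree with root $u_0$ and a finite value $\Gamma$, where $|\Gamma|\ge|c|^n$.

Next we add the mirrors. Attach a path $u_0u_1\dots u_n$, and join each of $u_1,\dots,u_n$ to the root of its own copy of $t_0$. The resulting tree $H$ has $O(n)$ vertices and bounded degrees. Since $g_{u_1\to u_0}$ vanishes at $\lambda$, the Green function of $H$ at $u_0$ still equals $\Gamma$ there. So the spectral measure of $H$ at $u_0$ has an atom $\theta\ne\lambda$ with $|\theta-\lambda|\le1/|\Gamma|$. Together with (\ref{liouville}),
\begin{equation}\label{detune}
e^{-Cn}\le|\theta-\lambda|\le|c|^{-n}.
\end{equation}
Let $\psi$ be the normalized projection of $\delta_{u_0}$ onto the $\theta$-eigenspace of $H$.

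Let $g^0$ be the root Green function of $t_0$. For $E\ne\lambda$ close to $\lambda$, any eigenvector $\phi$ at $E$ satisfies
\begin{equation}\label{barrier}
\phi(u_{i-1})+\phi(u_{i+1})=(E-g^0(E))\,\phi(u_i),\qquad1\le i\le n,
\end{equation}
where $\phi(u_{n+1})=0$ in $H$. As $g^0$ has a pole at $\lambda$, we have $|\theta-g^0(\theta)|\ge1+e^{\kappa n}$ for large $n$. Induction from $i=n$ downwards gives $|\psi(u_{i-1})|\ge e^{\kappa n}|\psi(u_i)|$. Therefore $|\psi(u_n)|\le e^{-\kappa n^2}$.

Let $\Omega$ be the event that $T$ consists of $H$, rooted at $o=u_n$, and one more child $u_{n+1}$ of $o$ carrying an infinite tree $T'$. Then $\Pb(\Omega)\ge e^{-Cn}$, and given $\Omega$ the tree $T'$ is a copy of $T$ conditioned to be infinite. On $\Omega$ we have $\|(L-\theta)\psi\|\le e^{-\kappa n^2}$. So the spectral measure $\sigma_\psi$ of $\psi$ gives weight at least $3/4$ to
\[
I=[\theta-2e^{-\kappa n^2},\,\theta+2e^{-\kappa n^2}].
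\]

It remains to show that this weight is not spent on peaks. Let $\phi$ be an $\ell^2$ eigenvector of $L$ at $E\in I\cap\Alg$, and suppose that $u_{n+1}$ is open at $E$. Then $o$ is not resonant, since it is blocked or open. So $\phi(u_n)=0$. The vertex $u_{n+1}$ is not resonant either, so $\phi(u_{n+1})=0$. Now (\ref{barrier}) gives $\phi(u_0)=0$. The restriction of $\phi$ to $H$ solves the eigenvalue equation of $H$ and is orthogonal to $\delta_{u_0}$, hence to $\psi$. Thus $\sigma_\psi(I\cap\Alg)=0$ whenever $u_{n+1}$ is open at every $E\in I\cap\Alg$.

By (\ref{detune}), the intervals $I$ approach $\lambda$ without containing it. So the minimum of $m(E)$ over $I\cap\Alg$ tends to infinity. The intensity of infinite trees whose root is not open at $E$ is $(\mu-\mu^*)-(b-b^*)$. This is at most $Ca(E)$, since $b_0\le b=\mu e^{-a(E)}$. By Lemma \ref{uniform} and a union bound, for large $n$ the vertex $u_{n+1}$ is open at all $E\in I\cap\Alg$ with conditional probability at least $1/2$.

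In an infinite tree, two distinct copies of $H$, each cut off by a single edge, are disjoint. Mass transport therefore gives
\[
\D_c(I)\ge\Ex\Big[\sum_{v\in H}\sigma_v(I\setminus\Alg);\,\Omega\Big]\ge\Ex[\sigma_\psi(I\setminus\Alg);\,\Omega]\ge\tfrac38e^{-Cn}.
\]
Taking the smallest $n$ with $4e^{-\kappa n^2}\le\epsilon$ proves part (a).

\section{Large cavity fields}

We turn to the upper bound. Let $J$ be compact and free of critical energies. We call a pair $(z,m)$, with $z=E-i\eta$, $E\in J$ and $m$ a positive integer, \emph{admissible} in two cases.
\begin{itemize}
\item[(I)] $E=\lambda\in\Alg$, $m=m(\lambda)$ and $0<\eta\le1$.
\item[(II)] $\eta=e^{-m^2}$, and $E$ is at distance at least $e^{-m|t|}$ from the spectrum of every tree with $|t|\le m$.
\end{itemize}
In case (II) every finite tree satisfies $\|(z-L_t)^{-1}\|\le e^{m|t|}$. In that case we declare that no vertex is resonant, put $a=0$ and $b=\mu$, and call $v$ open if $T_v$ is infinite. Below, constants depend on $\mu$ and $J$, but not on the pair.

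We first show that open vertices rarely carry a large field. The cavity equations alone would allow two large fields to cancel. This is excluded by (\ref{flux}).

\begin{lemma}\label{tight}
For every $\delta>0$ there is $h$ such that $\Pb(o\text{ open},\ |g_o|>e^{hm})\le\delta$ for all admissible pairs.
\end{lemma}

\begin{proof}
Suppose that the bound fails with $h=j$ for pairs $(z_j,m_j)$. Then $\eta_j\to0$. Passing to a subsequence, we may assume that either $m_j\to\infty$, or all pairs are of type (I) with one fixed $\lambda$.

Mark the tree with the numbers $p_{uv}$, $m_j^{-1}\log|\xi_{uv}|$ and $m_j^{-1}\log|\sum_{w\in F}g_w|$, where $F$ runs over $\{o\}$ and all nonempty sets of siblings. The marks lie in the compact set $[-\infty,\infty]$, so a subsequence of the marked trees converges in law. By Skorokhod's theorem we may assume almost sure convergence. Each Green function then becomes a sequence indexed by $j$. The limit is unimodular with respect to the first two kinds of marks. For the third kind, disjoint groups of subtrees remain independent, and each subtree has the law of the whole tree.

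Write $U\ll U'$ if $m_j^{-1}\log|U'/U|\to\infty$, and $U\lesssim U'$ if $m_j^{-1}\log|U/U'|$ is bounded above. Call $v$ \emph{large} if $g_v\gg1$, \emph{small} if $g_v\ll1$, and \emph{moderate} otherwise. Call an edge \emph{tight} if $\xi_{uv}\gg1$. If $v$ is not small, let $\mathcal K_v$ be its component among the vertices of $T_v$ that are not small.

\emph{Step 1. Components of tight edges have at most two ends.} By (\ref{flux}), $p_{uv}+p_{vu}=1$ on tight edges in the limit, while $\sum_vp_{uv}\le1$. Suppose that the component of $o$ has at least three ends with positive probability, and condition on this event. By mass transport, the expected degree of $o$ in the component is at most $2$. But an infinite unimodular tree with expected degree at most $2$ has at most two ends \cite[Theorems 6.1 and 6.2]{al}.

\emph{Step 2. Three deterministic facts.}

(i) If $G_v\gg1$, all edges of $\mathcal K_v$ are tight. Along a path of moderate vertices descending from $v$, we have $G_v\lesssim G_w\lesssim G_v$. Both statements follow from (\ref{xi}) by induction.

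(ii) Suppose that $\mathcal K_v$ is finite and all its vertices other than $v$ are moderate. Then $g_v$ is the root Green function of $\mathcal K_v$ with a diagonal perturbation $\ll1$, contributed by the small children. If $m_j\to\infty$, the unperturbed resolvent has norm $\lesssim1$, by (\ref{liouville}) or by (II), so $v$ is moderate. If $\lambda$ is fixed, the recursion from the leaves shows that $\mathcal K_v$ is regular when $v$ is moderate, and prime when $v$ is large. In the latter case
\begin{equation}\label{dominate}
1/|g_v|=O\Big(\eta+\sum|g_u|\Big),
\end{equation}
where the sum is over the small children $u$ of vertices of $\mathcal K_v$.

(iii) If $v$ is large and the edge to its parent is tight, then an infinite tight path descends from $v$. To see this, note that $G_v\gg g_v\gg1$, so $\mathcal K_v$ is tight. If $\mathcal K_v$ is infinite we are done. Otherwise it suffices to join $v$ by a tight path to a large descendant, and to iterate. We may thus assume that (\ref{dominate}) applies.

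Since $g_v\ll G_v$ and $|G_v|\le1/\eta$, the term $\eta$ in (\ref{dominate}) is negligible. So, along a subsequence, some small child $u$ of some $w\in\mathcal K_v$ has $g_ug_v\gtrsim1$. Then $\xi_{wu}=G_wg_u\gtrsim G_v/g_v\gg1$. By (\ref{cavity}), along a further subsequence $u$ has a child $v'$ with $g_ug_{v'}\gtrsim1$. This child is large, and $\xi_{uv'}=g_{v'}g_u(1+\xi_{wu})\gg1$. Subsequences are harmless here, because the marks converge.

\emph{Step 3. A vertex is small if and only if it has a large child.} One direction is clear from (\ref{cavity}). Suppose that the other fails with positive probability. Then, for some $k\ge1$, there is a positive probability that $k$ given siblings are all large and the sum of their fields is $\lesssim1$. By independence, with positive probability $o$ has exactly $3k$ children, forming three such groups. Then $G_o\gtrsim1$, so all edges at $o$ are tight. By (iii) the tight component of $o$ has at least three ends, contrary to Step 1.

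\emph{Step 4. If $v$ is large, then $\mathcal K_v$ is finite.} Let $\bar a$ be the intensity of large vertices, and put $\bar b=\mu e^{-\bar a}$ and $\bar x=\mu e^{-\bar b}$. If $m_j\to\infty$, we count all finite trees as regular, so that $A=0$. By Step 3 and (ii), the induction leading to (\ref{fixed}) applies again: a regular or prime $t$ occurs as $\mathcal K_o$ with intensity $\bar x^{|t|}/|\mathrm{Aut}\,t|$. Put $\bar Z=Z(\bar x)=\bar xe^{S(\bar x)}$. Then $\bar Z\le\bar b$.

Let $F_1$, $F_2$ and $F_3$ be the intensities of vertices for which $\mathcal K_v$ has one end, two ends and at least three ends. Let $F_\infty$ be the intensity of moderate vertices with infinite $\mathcal K_v$. By (i) and Step 1, the vertices counted by $F_3$ are moderate. Sorting according to the children with infinite $\mathcal K_w$ gives
\[
F_3\ge\bar Z(F_3+F_\infty^3/6),\qquad F_1\le\bar ZF_1,\qquad F_2\le\bar Z(F_2+F_1^2/2).
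\]
A large vertex with infinite $\mathcal K_v$ has a moderate child with the same property. If such vertices occur, then $F_\infty>0$ and $F_1+F_2>0$. But $F_\infty>0$ forces $\bar Z<1$, and then $F_1=F_2=0$. Hence $\bar a=A(\bar x)$.

\emph{Step 5. Conclusion.} If $m_j\to\infty$, we get $\bar a=0$, whereas our assumption gives $\bar a\ge\mu\delta$. If $\lambda$ is fixed, resonant vertices are not open and have $|g_v|\ge\alpha_v/\eta_j$, so our assumption gives $\bar a\ge a+\mu\delta$. But $\bar a$ solves (\ref{fixed}). For $\lambda\ne0$ this contradicts Lemma \ref{unique}.

For $\lambda=0$ we must still exclude $\bar a=\bar b>1$. In that case no vertex is moderate. All fields are purely imaginary, $g_{u\to v}=iX_{u\to v}$. By (\ref{cavity}), each of them tends to $0$ if another field entering $u$ tends to $\infty$, and tends to $\infty$ otherwise. Moreover,
\[
p_{uv}=p_{vu}=\frac{X_{u\to v}X_{v\to u}}{1+X_{u\to v}X_{v\to u}},\qquad q_u=\eta\im G_u .
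\]
Let $\mathcal U_0$ be the set of vertices entered by no diverging field, and $\mathcal U_2$ the set of those entered by at least two. In the limit, $q_u=0$ outside $\mathcal U_0$. Every neighbor of $\mathcal U_0$ lies in $\mathcal U_2$, and every edge at $\mathcal U_2$ with positive limiting $p$ leads to $\mathcal U_0$. By mass transport,
\[
\D(\{0\})=\lim\Ex q_o=\Pb(o\in\mathcal U_0)-\Pb(o\in\mathcal U_2)=\Psi(\bar a).
\]
We saw below (\ref{psi}) that $\Psi(\bar a)<\D(\{0\})$ for this solution.
\end{proof}

\section{Fractional moments}

We now show that $G_o$ has a bounded moment of order proportional to $1/m$, unless $o$ is resonant. We begin with the vertices that are not open.

\begin{lemma}\label{finite}
There are $s_0\in(0,1/2]$ and $C$ such that, for all admissible pairs and $0<s\le s_0/m$,
\[
\Ex[\alpha_o^{-s};\,o\text{ resonant}]\le C,\qquad\Ex[|g_o|^s;\,o\text{ neither resonant nor open}]\le C.
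\]
If $\lambda=0$ is not critical, then $\Ex[1/\alpha_o;\,o\text{ resonant}]$ and $\Ex[\beta_o;\,o\text{ blocked}]$ are finite.
\end{lemma}

\begin{proof}
It is enough to take $s=s_0/m$. In case (II), $|g_o|^s\le e^{s_0|T|}$, and the size of a finite tree has exponential tails because $\mu>1$.

In case (I), iterate the rules for $\alpha$ and $\beta$ over a finite cluster $\mathcal C_o$. We find that $1/\alpha_o$, if the cluster is prime, or $\beta_o$, if it is regular, equals
\[
\sum_{w\in\mathcal C_o}f(w)^2\Big(1+\sum_{u\text{ blocked child of }w}\beta_u\Big).
\]
Here $f(w)$ is a product of the $\gamma$'s along a path. It is either $1$ or an entry of $(\lambda-L_t)^{-1}$ for a regular subtree $t$. So $|f(w)|\le e^{2m|\mathcal C_o|}$ by (\ref{liouville}).

Put $\mathsf A=\mu\Ex[\alpha_o^{-s};\text{resonant}]$, $\mathsf B=\mu\Ex[\beta_o^s;\text{blocked}]$ and $x_1=xe^{4s_0}$. Given the cluster, the blocked children of its vertices are independent, unconditioned Poisson processes. Subadditivity of the $s$-th power gives
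\begin{equation}\label{ab}
\mathsf A\le x_1A'(x_1)(1+\mathsf B),\qquad\mu\Ex[\beta_o^s;\,\mathcal C_o\text{ regular}]\le x_1Z'(x_1)(1+\mathsf B).
\end{equation}
At a blocked vertex, $\beta\le\min1/\alpha_w$, so $\mathsf B\le\mu\mathsf A$. If there are two resonant children $w,w'$, then $\beta^s\le1/\delta+\alpha_w^{-s}\mathbf 1\{\alpha_{w'}<\delta\}$ for any $\delta\in(0,1)$. Treating the case of exactly one resonant child separately, we also get
\begin{equation}\label{ba}
\mathsf B\le\big(b+\mu^2\,\Pb(0<\alpha_o<\delta)\big)\mathsf A+\mu/\delta .
\end{equation}
These inequalities remain true when $1/\alpha$ and $\beta$ are truncated at a common level. We may therefore solve them as if $\mathsf A$ and $\mathsf B$ were known to be finite.

Choose $s_0$ with $x_0e^{4s_0}<1/e$. For all sufficiently large $m(\lambda)$, Lemma \ref{uniform} gives $x_1A'(x_1)\le1/(2\mu)$ and $x_1Z'(x_1)\le C$. Together with $\mathsf B\le\mu\mathsf A$, this bounds $\mathsf A$ and $\mathsf B$ uniformly. For each of the finitely many remaining $\lambda$, Lemma \ref{unique} gives $x<x_*$ and $bxA'(x)\le bb^*<1$. So (\ref{ab}) and (\ref{ba}) bound $\mathsf A$ and $\mathsf B$ once $s_0$ and $\delta$ are small. The bound on $g_o$ follows from (\ref{trivial}).

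If $\lambda=0$, finite clusters are single vertices and $f=1$. The same argument then works with $s=1$ and $x_1=x$.
\end{proof}

\begin{lemma}\label{moment}
There are $s_1\in(0,s_0]$ and $C$ such that $\Ex[|G_o|^{s_1/m};\,o\text{ not resonant}]\le C$ for all admissible pairs.
\end{lemma}

\begin{proof}
Only open roots remain, so we assume $b>1$. By Lemma \ref{uniform}, $y=b-b^*$ is then bounded away from $0$. A vertex is open when it has an open child and no resonant child. Conditionally on $o$ being open,
\[
1/g_o=V-g_1-\dots-g_K ,
\]
with independent $V,K,g_1,g_2,\dots$. Here the $g_i$ are copies of $g_o$, the number $K$ is Poisson of mean $y$ conditioned to be positive, and $V$ is $z$ minus the fields of the remaining children. By (\ref{dual}), $\Pb(K=1)=b^*$ and $\Ex K=b$.

We make the recursion real as in Lloyd's model \cite{lloyd}. Replace each complex number $\omega$ by a Cauchy variable with center $\mathrm{Re}\,\omega$ and width $|\im\omega|$. This operation commutes with inversion, and with independent sums whose imaginary parts have the same sign. It turns $g_o$ into $X$ and $V$ into $\tilde V$, and
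\[
X\overset{d}{=}1/Y,\qquad Y=\tilde V-X_1-\dots-X_K .
\]
Given $g_o$, we have $|X|\ge|g_o|$ with probability $1/2$. So it suffices to bound $\Ex|X|^s$, where $s=s_1/m$.

Write $\jb w=\sqrt{1+w^2}$ and $M=e^{hm}$. By Lemma \ref{finite}, $\Ex\jb{\tilde V}^{s_0/m}\le C$. By Lemma \ref{tight}, $\Pb(|X|>M)$, and hence $\Pb(|Y|>M)$, tend to $0$ uniformly as $h\to\infty$. We shall choose first $h$ large and then $s_1$ small, so that $\jb M^{2s}$ is as close to $1$ as we wish.

Let $d(w,w')=|w-w'|/(\jb w\jb{w'})$ be the chordal metric on $\mathbb R\cup\{\infty\}$, which is invariant under inversion. With primes denoting independent copies, define
\[
\Phi(w)=\Ex\,d(Y,w)^{-s}=\Ex\,d(X,1/w)^{-s},\qquad\Phi_*=\sup_w\Phi(w),\qquad\mathcal E=\Ex|X-X'|^{-s}.
\]
Then $\Ex|X|^s\le\Phi_*$ and $\mathcal E\le\Phi_*$. The density of $Y$ is at most $\Ex(1+|g_o|^{-2})/\eta$ times the standard Cauchy density, so $\Phi_*<\infty$. We shall use that the kernel $|w-w'|^{-s}$ is positive definite, so that $\mathcal E$ is the squared Hilbert norm of the law of $X$. This norm is invariant under translations and reflections.

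\emph{Step 1. $\Phi_*\le C_1(1+\mathcal E)$, with $C_1$ independent of $h$.} Fix $\delta>0$ such that $(b+\delta)(b^*+\delta)\le1-2\delta$ for all the pairs considered. Put $\Lambda=K+\jb{\tilde V}$ and $\Phi_0=\sup_{|w|\le M}\Phi(w)$.

Let $|w|\le M$. If $K=1$, then $d(X_1,\tilde V-w)\le2\jb{\tilde V}^2d(Y,w)$. If $K\ge2$, we use $d(Y,w)^{-s}\le\jb w^{2s}(1+|Y-w|^{-s})$. The Cauchy-Schwarz inequality for our Hilbert norm gives $\Ex|X_1+X_2-u|^{-s}\le\mathcal E$ for every real $u$. For small $s_1$, therefore,
\begin{equation}\label{near}
\Phi_0\le(b^*+\delta)\Phi_*+2(1+\mathcal E).
\end{equation}

Now let $M<|w|<\infty$. Put $w_i=\tilde V-w-\sum_{l\ne i}X_l$, so that $|X_i-w_i|=|Y-w|$. Replace $w_i$ by $\infty$ if $\jb{w_i}<\jb w/(4\Lambda)$. In either case $w_i$ does not depend on $X_i$. We claim that the index $i\le K$ with the largest $|X_i|$ satisfies
\[
d(X_i,w_i)\le24\Lambda^2d(Y,w).
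\]
For this index, $\jb Y\le\Lambda\jb{X_i}$. Suppose first that $|Y-w|<\jb w/(4\Lambda)$. Then $\jb{X_i}\ge3\jb w/(4\Lambda)$ and $\jb{w_i}\ge\jb w/(2\Lambda)$. So no replacement was made, and the claim holds even with $2\Lambda^2$. In the opposite case $\jb Y\le5\Lambda|Y-w|$, and
\[
d(Y,w)\ge\max\Big\{\frac1{4\Lambda\jb Y},\frac1{5\Lambda\jb w}\Big\}\ge\max\Big\{\frac{d(X_i,\infty)}{4\Lambda^2},\frac{d(w_i,\infty)}{20\Lambda^2}\Big\}.
\]
The claim then follows from the triangle inequality.

Thus $d(Y,w)^{-s}\le(24\Lambda^2)^s\sum_{i\le K}d(X_i,w_i)^{-s}$. Averaging the $i$-th term over $X_i$ gives $\Phi(1/w_i)$, which is at most $\Phi_0$ if $\Lambda\le M/8$. Hence
\[
\Phi(w)\le\Ex[K(24\Lambda^2)^s]\,\Phi_0+\Ex[K(24\Lambda^2)^s;\,\Lambda>M/8]\,\Phi_* .
\]
By H\"older's inequality, the two coefficients are at most $b+\delta$ and $\delta$ when $h$ is large and $s_1$ is small. Fatou's lemma covers $w=\infty$. So $\Phi_*\le(b+\delta)\Phi_0+\delta\Phi_*$, and Step 1 follows from (\ref{near}).

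\emph{Step 2. $X$ is not concentrated at one point.} Let $Q(X,r)$ be the largest probability that $X$ falls in an interval of length $r$. Put $\delta_0=\frac1{10}\min\{\Pb(K=1),\Pb(K=2)\}$, which is bounded away from $0$. Choose $M_0=e^{h_0m}$ with $\Pb(1/M_0\le|X|\le M_0)\ge1-\delta_0$, and let $r_0=M_0^{-4}$. We claim that $Q(X,r_0)\le1-\delta_0$.

Otherwise there is a set $B\subset\{1/M_0\le|w|\le M_0\}$ of diameter at most $r_0$ with $\Pb(X\in B)\ge1-2\delta_0$. Each of $X_2$, $1/(\tilde V-X_1)$ and $1/(\tilde V-X_1-X_2)$ then misses $B$ with probability at most $1/5$. So all three lie in $B$ with positive probability. The first is the difference of the reciprocals of the other two, whence $1/M_0\le r_0M_0^2$. This is false.

\emph{Step 3. Sums have smaller energy.} Kesten's inequality \cite{kesten} states that for independent copies $\Delta_i$ of a real variable $\Delta$,
\[
Q(\Delta_1+\dots+\Delta_k,r)\le\frac{C\,Q(\Delta,r)}{\sqrt{k(1-Q(\Delta,r))}},
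\]
with an absolute constant. We take $\Delta=X-X'$, so that $Q(\Delta,r)\le Q(X,r)$. Cutting the line into intervals of length $r$ and using the Cauchy-Schwarz inequality, we also get $Q(\Delta,r)\le3\Pb(|\Delta|\le r)$. By Step 2 there is $k_0$, independent of the pair, such that
\[
\Pb(|\Delta_1+\dots+\Delta_k|\le r)\le\tfrac12\Pb(|\Delta|\le r)\qquad(k\ge k_0,\ r\le r_0).
\]
Integrating against $sr^{-s-1}dr$ shows that the law of $X_1+\dots+X_k$ has squared norm at most $\mathcal E/2+r_0^{-s}$ for $k\ge k_0$. For every $k\ge1$ it has squared norm at most $\mathcal E$, by convexity. With $\chi=\frac12\Pb(K\ge k_0)$, which is bounded away from $0$, convexity gives
\[
\Ex|Y-Y'|^{-s}\le(1-\chi)\mathcal E+r_0^{-s}.
\]

\emph{Step 4. Conclusion.} Since $X$ is distributed as $1/Y$,
\[
\mathcal E=\Ex\frac{|YY'|^s}{|Y-Y'|^s}\le M^{2s}\big[(1-\chi)\mathcal E+r_0^{-s}\big]+2\,\Pb(|Y|>M)\,\Phi_* .
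\]
Choose $h$ so large that $2C_1\Pb(|Y|>M)\le\chi/4$, and then $s_1$ so small that $M^{2s}(1-\chi)\le1-\chi/2$. As $r_0^{-s}=e^{4h_0s_1}$, this bounds $\mathcal E$. Step 1 then bounds $\Phi_*$.
\end{proof}

\section{Weight of narrow windows}

Let $s=s_1/m$. Since $\eta|G_o|\le1$, Lemma \ref{moment} gives
\begin{equation}\label{nonres}
\Ex[\eta\im G_o;\,o\text{ not resonant}]\le C\eta^s .
\end{equation}
In case (II) this already yields
\begin{equation}\label{generic}
\D([E-e^{-m^2},E+e^{-m^2}])\le2\eta\,\Ex\im G_o\le Ce^{-s_1m}.
\end{equation}

In case (I) we have to subtract the peak. We do this by mass transport, as Coste and Salez \cite{cs} did at the origin. We have
\begin{equation}\label{subtract}
\tfrac12\D([\lambda-\eta,\lambda+\eta]\setminus\{\lambda\})\le\Ex[\eta\im G_o;\,o\notin\Sup]+\Ex[q_o;\,o\in\Sup]-\D(\{\lambda\}).
\end{equation}
Insert $q_o=1-\sum_vp_{ov}$ and use (\ref{salez}). The last two terms become
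\begin{equation}\label{errors}
\tfrac12\Ex\Big[\sum_{v\sim o,\,v\in\Sup}(1-p_{ov}-p_{vo});\,o\in\Sup\Big]+\Ex\Big[1-\sum_{u\sim o,\,u\in\Sup}p_{uo};\,o\in\partial\Sup\Big].
\end{equation}

For the first term, write $\hat\alpha_v=\sigma_v(\{\lambda\})$. Then $|G_v|\ge\hat\alpha_v/\eta$ and $|g_v|\le\sqrt{\beta_v}\le1/\hat\alpha_o$. By (\ref{xi}) and (\ref{flux}),
\[
1-p_{ov}-p_{vo}\le\min\Big\{1,\frac{2\eta}{\hat\alpha_o\hat\alpha_v}\Big\}\le(2\eta)^{s/4}\big(\hat\alpha_o^{-s/2}+\hat\alpha_v^{-s/2}\big).
\]
Mass transport, the Cauchy-Schwarz inequality and Lemma \ref{finite} bound the first term by $C\eta^{s/4}$.

In the second term, $u$ runs over the resonant children of $o$, of which there are at least two. Let $\alpha_{\min}$ be the smallest of their weights $\alpha_u$, and put $\rho_u=|g_u|^2/\im g_u$. Let $U$ be $z$ minus the fields of all other children. It is independent of the resonant children, and $\Ex|U|^s\le C$ by Lemma \ref{moment}.

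For a fixed $u$, let $\rho'$ and $\nu'$ be the sums of $\rho_w$ and of $\im g_w$ over the resonant children $w\ne u$. Then $\rho'\ge\nu'\ge\alpha_{\min}/\eta$. The sum of their fields has modulus at most $\sqrt{\rho'\nu'}$, so
\[
\frac1{\im g_{o\to u}}\le\frac{(|U|+\sqrt{\rho'\nu'})^2}{\nu'}\le\rho'\Big(1+\frac{\eta|U|}{\alpha_{\min}}\Big)^2 .
\]
Since $p_{uo}=\rho_u/(\rho_u+1/\im g_{o\to u})$, summation over $u$ gives $\sum_up_{uo}\ge(1+\eta|U|/\alpha_{\min})^{-2}$. Thus
\begin{equation}\label{boundary}
1-\sum_up_{uo}\le\min\{1,\,2\eta|U|/\alpha_{\min}\}.
\end{equation}
Taking the $s$-th power and using Lemma \ref{finite}, we bound the second term by $C\eta^s$. Together with (\ref{nonres}) and (\ref{subtract}), this proves (\ref{holder}) for all $0<\epsilon\le1$, with $\kappa=s_1/4$.

We can now finish part (b). Since there are finitely many critical energies, the above estimates hold on a compact neighborhood of $J$. Let $I\subset J$ have center $E$ and length at most $\epsilon$, and put $n=\lfloor\sqrt{\log(1/\epsilon)}\rfloor$.

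If $(E-ie^{-n^2},n)$ is admissible of type (II), then (\ref{generic}) gives $\D(I)\le Ce^{-s_1n}$. Otherwise there is $\lambda\in\Alg$ with $m(\lambda)\le n$ and $|E-\lambda|<e^{-nm(\lambda)}$. Then $I$ lies within distance $2e^{-nm(\lambda)}$ of $\lambda$, and (\ref{holder}) gives
\[
\D(I\setminus\{\lambda\})\le C\big(2e^{-nm(\lambda)}\big)^{\kappa/m(\lambda)}\le2Ce^{-\kappa n}.
\]
After decreasing $\kappa$, this completes the proof of Theorem \ref{main}.

\section{Center of the band}

Let $\lambda=0$ and $\mu>e$, so that $b>1$, and take $z=-i\eta$ with $\eta\le1$. Here the fields are $g_v=iX_v$ with $X_v>0$, and positivity lets us reach the first moment. Conditionally on $o$ being open,
\[
1/X_o=V_0+X_1+\dots+X_K ,
\]
where $V_0$ is $\eta$ plus the sum of $X_u$ over the blocked children. By (\ref{trivial}) and Lemma \ref{finite}, $\Ex V_0\le C$.

Choose $\delta$ with $(b^*+\delta)b<1$. By Lemma \ref{tight} there is $r_1$, independent of $\eta$, with $\Pb(1/X_o>r_1)\le\delta$. The event $X_o>r$ requires $1/X_i>r$ for all $i\le K$. So for $r\ge r_1$,
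\[
\Pb(X_o>r)\le b^*\,\Pb(1/X_o>r)+\Pb(1/X_o>r)^2\le(b^*+\delta)\,\Pb(1/X_o>r).
\]
Integration gives $\Ex X_o\le r_1+(b^*+\delta)(C+b\,\Ex X_o)$. As $X_o\le1/\eta$, it follows that $\Ex X_o$ is bounded uniformly in $\eta$.

We now drop the conditioning. Blocked roots have $X_o\le\eta\beta_o$, so $\Ex[X_o;\,o\notin\Sup]\le C$. The first term on the right of (\ref{subtract}) is therefore $O(\eta)$, and $\Ex|U|\le C$. The components of $\Sup$ are single vertices, so the first term in (\ref{errors}) vanishes. The second is $O(\eta)$, by (\ref{boundary}) and the last statement of Lemma \ref{finite}. This proves Theorem \ref{center}.

A logarithmic divergence of the density would give weight of order $\epsilon\log(1/\epsilon)$. The sharp rise seen numerically in \cite{slanina} at $\mu=3$ is therefore not such a divergence.

\section{Conclusions}

We considered the limiting density of states of the Erd\H{o}s-R\'enyi graph with average degree $\mu>1$. Its continuous part is H\"older continuous on no interval, either in the bulk or in the tails. On compact intervals without critical energies, its modulus of continuity is $\exp(-\Theta(\sqrt{\log(1/\epsilon)}))$. The square root has the same origin in both bounds. Trees of size $n$ occur with probability exponentially small in $n$, while their eigenvalues can be resolved on a scale exponentially small in $n^2$.

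The random bipartite graph with two parts of equal size has the same local limit. Both theorems therefore hold for it too, and so describe the singular values of square sparse Bernoulli matrices. We have not treated rectangular covariance matrices.

Several questions remain. We have no upper bound at a critical energy, where the factor $bb^*$ that drives both moment estimates equals $1$. We have not determined whether $\log W_J(\epsilon)/\sqrt{\log(1/\epsilon)}$ converges. Finally, we used the Poisson law for the independence of different classes of children, and the presence of leaves for building the mirrors. Graphs with other degree distributions, in particular those without leaves, may well behave differently.

\end{document}
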